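\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,indentfirst}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\partitle}[1]{\bigbreak\noindent{\bf #1.}\ \ }
\newcommand{\proof}{\partitle{Proof}}
\newcommand{\remark}{\partitle{Remark}}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}
\newcommand{\un}{\underline}
\newcommand{\inn}[2]{\langle #1,\,#2\rangle}
\newcommand{\E}{{\bf E}}
\newcommand{\IR}{{\bf R}}
\newcommand{\bone}{{\bf 1}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\T}{{\cal T}}
\newcommand{\Lz}{L^2_0(\pi)}

\begin{document}

\begin{center}\Large\bf
Undominated MCMC Methods Without Reversibility:\\[4pt]
Extreme Chains, Local Improvements, and NP-Hardness
\end{center}
\centerline{(Claude. Autonomous unpublished manuscript)}
\bigskip

\begin{quotation}\noindent
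\textbf{Abstract.}\ \ Call an irreducible Markov chain on $n$ states
undominated if no chain with the same stationary distribution has
asymptotic variance as small for every function, and smaller for some.
The reversible chains with this property are known.  We ask which
chains have it in general, and whether they can be recognised.  We
prove that every irreducible extreme point of the set of chains with a
given stationary distribution is undominated, because it minimises the
asymptotic variance of each function in some basis.  We give an
eigenvalue condition that is necessary and sufficient for a chain to be
improvable by arbitrarily small changes.  It implies that an
undominated chain has more than $(n-1)(n-2)/2$ zero transition
probabilities, which is sharp to leading order.  Finally, we show that
deciding whether a chain can be improved is NP-hard, even for
stratified sampling with three strata.
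\end{quotation}

\section{Introduction}

Let $\pi$ be a probability distribution on a finite set $S$.  To find
the expectation $\pi(f)$ of a function $f:S\to\IR$ by Markov chain
Monte Carlo (MCMC), one averages $f$ along an irreducible Markov chain
$X_1,X_2,\ldots$ whose transition matrix $P$ leaves $\pi$ invariant.
We call such a $P$ a \un{sampler}.  The accuracy of a long run is
governed by the \un{asymptotic variance},
$$
v(f,P)\ :=\ \lim_{N\to\infty}\frac1N\,\Var\Big[\sum_{t=1}^N f(X_t)\Big].
$$
In the terminology of Neal and Rosenthal \cite{NR}, a sampler $Q$
\un{efficiency-dominates} $P$ if $v(f,Q)\le v(f,P)$ for every $f$.  The
dominance is \un{strict} if the inequality is strict for some $f$.  We
say that $P$ is \un{undominated} if no sampler on $S$, reversible or
not, strictly efficiency-dominates it.

When $P$ and $Q$ are both reversible, $Q$ efficiency-dominates $P$
exactly when $P-Q$ has no negative eigenvalue \cite{MG,NR}, a criterion
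that extends Peskun's \cite{Peskun}.  Neal and Rosenthal deduce that a
reversible sampler with the least possible trace cannot be improved on
by another reversible sampler.  A non-reversible competitor can do
better whenever the graph of the reversible sampler has a cycle
\cite{SGS,CH}.  Wu and Chen \cite{WC}, proving a conjecture of Chen and
Hwang \cite{CH}, showed that no competitor does better if the graph is
a tree and at most one diagonal element is non-zero.  These results
identify the undominated samplers that are reversible.

Much less is known when $P$ itself is not reversible.  Peskun's theorem
then fails \cite{HM}.  Samplers that minimise the asymptotic variance
on average over $f$ \cite{CCHP}, or for the worst $f$ \cite{HLCH}, have
been constructed, and the former are necessarily undominated.  But we
know of no earlier general criterion for a non-reversible sampler to be
undominated.  This paper asks which samplers are undominated, and
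whether one can tell by examining the transition matrix.

In Section~\ref{sec-count}, we obtain a lower bound on asymptotic
variance that holds for all samplers at once.  One consequence is that
the sampler of Suwa and Todo \cite{ST} is always undominated.  In
Section~\ref{sec-extreme}, we use the bound to prove that \un{every}
sampler which is not a mixture of two other $\pi$-invariant chains is
undominated (Theorem~\ref{extreme}).  In Section~\ref{sec-local}, we
determine exactly when a sampler is strictly dominated by samplers
arbitrarily close to it (Theorem~\ref{local}), and deduce that at least
about half the entries of an undominated sampler are zero.  The known
classification of reversible samplers follows quickly in
Section~\ref{sec-rev}, where we also answer an open problem from
\cite{NR}.

In Sections~\ref{sec-strat} and~\ref{sec-proof}, we show that the
general case has no comparable classification.  Stratified sampling
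with three strata can never be improved by a small change, but can
sometimes be improved by a large one, and deciding when is NP-hard
(Theorem~\ref{hard}).

\section{Background Preliminaries}\label{sec-prelim}

Throughout, $|S|=n\ge2$ and $\pi(x)>0$ for all $x$.  We write
$\inn fg=\sum_x\pi(x)f(x)g(x)$ and $\|f\|^2=\inn ff$, and use $\bone_A$
and $\bone_x$ for indicator functions.  Adding a constant to $f$ leaves
$v(f,P)$ unchanged, so we work in $\Lz=\{f:\pi(f)=0\}$.  On this space,
independent sampling, $\Pi$, has $v(f,\Pi)=\|f\|^2$.

Let $\T$ be the convex polytope of all transition matrices that leave
$\pi$ invariant.  Each $P\in\T$ maps $\Lz$ into itself, with
$\|Pf\|\le\|f\|$, and has no transient states.  So $P\in\T$ is a
sampler if and only if $I-P$ is invertible on $\Lz$.  Inverses are
always taken on this space.  As in \cite{NR}, samplers may be periodic.

A \un{path} of $P$ is a sequence $x_0,\ldots,x_m$, with $m\ge1$ and all
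$P(x_t,x_{t+1})>0$.  It is \un{closed} if $x_m=x_0$.  The sum of $f$
along the path means $f(x_0)+\cdots+f(x_{m-1})$.  An \un{excursion}
from $x$ is the random closed path obtained by running the chain from
$x$ until it first returns.  We write $Y_x(f)$ for the sum of $f$ along
it.  Recall that
\begin{equation}\label{kac}
\E_P[Y_x(f)]\ =\ \pi(f)/\pi(x)
\end{equation}
for every sampler $P$ and every $f$.  This and the next lemma are
standard (see \cite[Chapters~10 and~17]{MT}).

\begin{lemma}\label{formulas}
Let $P$ be a sampler and $f\in\Lz$.  Put $g=(I-P)^{-1}f$ and
$c(x,y)=f(x)+g(y)-g(x)$.  Then, for every $z\in S$,
$$
v(f,P)\ =\ \sum_{x,y}\pi(x)P(x,y)\,c(x,y)^2
\ =\ 2\inn fg-\|f\|^2
\ =\ \pi(z)\,\E_P[Y_z(f)^2].
$$
In particular, if $v(f,P)=0$ then $g(y)=g(x)-f(x)$ whenever $P(x,y)>0$.
\end{lemma}

\proof
Since $c(x,y)=g(y)-(Pg)(x)$, the variables $c(X_t,X_{t+1})$ are
martingale differences.  Their partial sums differ from those of
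$f(X_t)$ by a bounded amount, which gives the first expression.  That
expression equals $\|g\|^2-\|Pg\|^2=\|g\|^2-\|g-f\|^2$, which is the
second.  Along an excursion from $z$, the sums of $f(X_t)$ and of
$c(X_t,X_{t+1})$ agree exactly.  The third expression follows by
optional stopping, since the expected number of visits to $x$ is
$\pi(x)/\pi(z)$.
\qed

Thus $v(\cdot,P)$ is a non-negative quadratic form.  We will use the
fact that the square root of any such form obeys the triangle
inequality, so that its zeros form a linear subspace.

\section{Relating Asymptotic Variance to Counting}\label{sec-count}

By \eqref{kac}, the mean of $Y_x(h)$ is the same for all samplers.  If
$h$ is integer-valued, this alone forces some variance.

\begin{lemma}\label{integer}
Let $h$ be an integer-valued function on $S$, and let $x\in S$.  Write
$\pi(h)/\pi(x)=k+\theta$, with $k$ an integer and $0\le\theta\le1$, and
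put $f=h-(k+\theta)\bone_x\in\Lz$.  Then every sampler $Q$ satisfies
$$
v(f,Q)\ \ge\ \pi(x)\,\theta(1-\theta),
$$
with equality \un{if and only if} $Y_x(h)\in\{k,k+1\}$ almost surely
under $Q$.
\end{lemma}

\proof
Let $U=Y_x(h)-k$, which is an integer with mean $\theta$.  Since
$Y_x(\bone_x)=1$, we have $Y_x(f)=U-\theta$.  So by
Lemma~\ref{formulas},
$$
v(f,Q)/\pi(x)\ =\ \Var(U)\ =\ \theta(1-\theta)+\E_Q[U(U-1)].
$$
Finally, $U(U-1)\ge0$, with equality exactly when $U\in\{0,1\}$.
\qed

Say that a sampler $P$ is \un{optimal} for $f$ if $v(f,P)\le v(f,Q)$
for every sampler $Q$.

\begin{lemma}\label{span}
If the functions in $\Lz$ for which $P$ is optimal span $\Lz$, then $P$
is undominated.
\end{lemma}

\proof
If $Q$ efficiency-dominates $P$, the quadratic form
$v(\cdot,P)-v(\cdot,Q)$ is non-negative.  It vanishes on a spanning
set, and hence everywhere.
\qed

\begin{proposition}\label{hub}
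If some state $z$ lies on every closed path of a sampler $P$, then $P$
is undominated.
\end{proposition}

\proof
An excursion from $z$ visits each $y\ne z$ at most once.  By
Lemma~\ref{integer} with $h=\bone_y$ and $k=0$, $P$ is optimal for
$\bone_y-(\pi(y)/\pi(z))\bone_z$.  These $n-1$ functions form a basis
of $\Lz$, so Lemma~\ref{span} applies.
\qed

For example, consider the method of Suwa and Todo \cite{ST}, one of the
non-reversible alternatives to a Gibbs update compared empirically in
\cite{Neal24}.  Number the states so that $\pi(1)$ is largest, and
divide $[0,1)$ into consecutive intervals $I_1,\ldots,I_n$ with lengths
$\pi(1),\ldots,\pi(n)$.  From state $x$, draw a uniform point of $I_x$,
add $\pi(1)$ modulo one, and move to the state whose interval contains
the result.

\begin{corollary}
For every $\pi$, the Suwa--Todo chain is an undominated sampler.
\end{corollary}

\proof
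The shift preserves the uniform distribution, so the chain is in $\T$.
It moves a point of $I_x$, for $x\ne1$, into $I_1$ or into some $I_y$
with $y>x$.  So state~1 can be reached from every state, which gives
irreducibility, and it lies on every closed path.
\qed

\section{Extreme Chains are Undominated}\label{sec-extreme}

Call $P\in\T$ \un{extreme} if it is not the average of two different
members of $\T$.  Let $B(P)$ be the bipartite graph with two vertices,
$x^+$ and $x^-$, for each state $x$, and an edge between $x^+$ and
$y^-$ whenever $P(x,y)>0$.  It is classical \cite{KW} that $P$ is
extreme if and only if $B(P)$ has no cycle.  (Around a cycle, the flows
$\pi(x)P(x,y)$ can be alternately raised and lowered.  On a forest,
they are determined by $\pi$, working inwards from the leaves.)

An extreme sampler need not have a state that lies on every closed
path.  However, the number of times it makes a given \un{transition}
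can be recovered from its numbers of visits to \un{states}, and this is
enough for Lemma~\ref{integer}.

\begin{theorem}\label{extreme}
Let $P$ be an extreme sampler.
\begin{itemize}
\item[(a)] There is a basis of $\Lz$ consisting of functions for which
$P$ is optimal.  In particular, $P$ is undominated.
\item[(b)] If $\epsilon\ge0$, and a sampler $Q$ has
$v(f,Q)\le(1+\epsilon)\,v(f,P)$ for all $f$, then
$v(f,Q)\ge(1-(n-2)\epsilon)\,v(f,P)$ for all $f$.
\end{itemize}
\end{theorem}

\proof
Let $E=\{(x,y):P(x,y)>0\}$, and fix $(x,y)\in E$.  Delete this edge
from the forest $B(P)$, and let $K$ be the component that then contains
$x^+$.  Let $a(u)$ be the indicator that $u^+\in K$, and $b(u)$ the
indicator that $u^-\in K$.  The deleted edge is the only one with
exactly one end in $K$, so for $(u,w)\in E$,
$$
a(u)-b(w)\ =\ \begin{cases}1&\text{if }(u,w)=(x,y),\\
0&\text{otherwise.}\end{cases}
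$$
Put $h_{xy}=a-b$.  The sum of $h_{xy}$ along a closed path
$x_0,\ldots,x_m$ of $P$ equals $\sum_{t<m}[a(x_t)-b(x_{t+1})]$, which
is the number of transitions from $x$ to $y$ in the path.

An excursion from $x$ makes only one transition from $x$.  So under
$P$, $Y_x(h_{xy})$ is $1$ with probability $P(x,y)$, and is otherwise
$0$.  By \eqref{kac} and Lemma~\ref{integer}, the function
$$
f_{xy}\ :=\ h_{xy}-P(x,y)\,\bone_x
$$
is in $\Lz$, and every sampler $Q$ satisfies
\begin{equation}\label{edgebound}
v(f_{xy},Q)\ \ge\ v(f_{xy},P)\ =\ \pi(x)P(x,y)\,(1-P(x,y)).
\end{equation}

Now take any $f\in\Lz$, let $c$ be as in Lemma~\ref{formulas}, and
define $f_0\in\Lz$ by
\begin{equation}\label{decomp}
f\ =\ f_0+\sum_{(x,y)\in E}c(x,y)\,f_{xy}.
\end{equation}
Consider a closed path of $P$ that makes $N_{xy}$ transitions from $x$
to $y$, and let $N_x=\sum_yN_{xy}$.  The sum of $f-f_0$ along it is
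$$
\sum_{(x,y)\in E}c(x,y)\,\big[N_{xy}-P(x,y)N_x\big]
\ =\ \sum_{(x,y)\in E}c(x,y)\,N_{xy}\ =\ \sum_xN_x\,f(x).
$$
Here the first equality holds because $\sum_yP(x,y)c(x,y)=0$, and the
second because the terms $g(y)-g(x)$ telescope.  Hence $f_0$ sums to
zero along every closed path, so $v(f_0,P)=0$ by Lemma~\ref{formulas},
and $P$ is optimal for $f_0$.  By \eqref{decomp}, the functions for
which $P$ is optimal span $\Lz$.  With Lemma~\ref{span}, this
proves~(a).

For (b), the quadratic form $\Delta(f)=(1+\epsilon)v(f,P)-v(f,Q)$ is
non-negative.  It vanishes at $f_0$, and
$\Delta(f_{xy})\le\epsilon\,v(f_{xy},P)$ by \eqref{edgebound}.  Applying
the triangle and Cauchy--Schwarz inequalities to \eqref{decomp} gives
$$
\Delta(f)\ \le\ \Big(\sum_{E}\pi(x)P(x,y)\,c(x,y)^2\Big)
\Big(\sum_{E}\frac{\Delta(f_{xy})}{\pi(x)P(x,y)}\Big)
\ \le\ v(f,P)\ \epsilon\sum_E(1-P(x,y)).
$$
The last sum is $|E|-n$, which is at most $n-1$ since $B(P)$ is a
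forest on $2n$ vertices.  Rearranging gives~(b).
\qed

Extreme chains are plentiful.  For any two orderings of $S$, divide
$[0,1)$ into intervals $I_x$ of length $\pi(x)$ arranged in the first
order, and into intervals $J_x$ of the same lengths arranged in the
second.  Then $P(x,y)=|I_x\cap J_y|/\pi(x)$ is extreme.  (In a cycle of
$B(P)$, an interval that ends first would overlap two disjoint
intervals, one of which would have to end earlier.)  A chain is also
extreme if it is the unique maximiser in $\T$ of a linear criterion,
such as expected squared jump distance.  All these chains are
undominated whenever they are irreducible.

For a small example, let $\pi=(1/6,\,2/6,\,3/6)$, and
$$
P=\begin{pmatrix}0&1&0\\0&1/2&1/2\\1/3&0&2/3\end{pmatrix},\qquad
Q=\begin{pmatrix}0&1&0\\0&0&1\\1/3&1/3&1/3\end{pmatrix}.
$$
Both are extreme.  So $P$ is undominated, although its trace is far
from minimal and none of its off-diagonal elements exceeds that of $Q$.
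Indeed, $f=(0,3,-2)$ has $v(f,P)=7$ and $v(f,Q)=1$, but $f=(-12,3,2)$
has $v(f,P)=7$ and $v(f,Q)=13$.

\remark
Excursions were used to compare asymptotic variances in \cite{Neal04}.
The proof for reversible trees in \cite{WC} also rests on quantities
that cannot be reduced, namely commute times, which are treated by
repeatedly removing leaves.

\section{Efficiency Dominance by Nearby Chains}\label{sec-local}

We now turn to ways of improving a sampler.  They all come from one
identity.

\begin{lemma}\label{identity}
Let $P$ and $Q$ be samplers, and put $Z=(I-P)^{-1}$ and $R=P-Q$.  For
$k\in\Lz$, let $g=Zk$ and $f=(I-Q)g$.  Then
$$
v(f,P)-v(f,Q)\ =\ 2\inn k{ZRZk}+v(Rg,P)+\|Rg\|^2 .
$$
\end{lemma}

\proof
We have $f=k+Rg$, so $Zf-g=ZRg$.  By Lemma~\ref{formulas}, the left
side is $2\inn f{Zf-g}=2\inn k{ZRg}+2\inn{Rg}{ZRg}$.  By the same
lemma, the last term is $v(Rg,P)+\|Rg\|^2$.
\qed

The terms that are quadratic in $R$ are non-negative, so a change that
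does no harm to first order does no harm at all.  Call a sampler $P$
\un{locally undominated} if some neighbourhood of $P$ contains no
sampler that strictly efficiency-dominates it.

\begin{theorem}\label{local}
Let $P$ be a sampler, and $Z=(I-P)^{-1}$.  Then $P$ fails to be locally
undominated \un{if and only if} there is a $Q\in\T$, with $Q\ne P$,
such that
\begin{equation}\label{lmi}
\inn k{Z(P-Q)Zk}\ \ge\ 0\qquad\text{for all }k\in\Lz,
\end{equation}
i.e.\ such that the self-adjoint part of $Z(P-Q)Z$ has no negative
eigenvalue.  For any such $Q$, and any $0<t<1$, the sampler
$(1-t)P+tQ$ strictly efficiency-dominates~$P$.
\end{theorem}

\proof
Suppose $Q\ne P$ satisfies \eqref{lmi}.  The mixture is irreducible
since $P$ is, so Lemma~\ref{identity} applies to it, with $R=t(P-Q)$.
As $k$ ranges over $\Lz$, so do $g$ and $f$.  All three terms on the
right are non-negative.  The last is positive for some $g\in\Lz$,
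because $R\ne0$ and $R$ sends constants to zero.

Conversely, suppose that samplers $Q_j\to P$ strictly
efficiency-dominate $P$.  Let $R_j=P-Q_j$, and let $\delta_j>0$ be its
operator norm.  Passing to a subsequence, we may assume that
$R_j/\delta_j\to R\ne0$.  For each fixed $k$, Lemma~\ref{identity}
gives $0\le2\inn k{ZR_jZk}+O(\delta_j^2)$, and so $\inn k{ZRZk}\ge0$.
Like each $R_j$, the matrix $R$ has zero row sums, has
$\sum_x\pi(x)R(x,y)=0$ for all $y$, and has $R(x,y)\le0$ wherever
$P(x,y)=0$.  Hence for small $s>0$, $Q=P-sR$ is in $\T$ and satisfies
\eqref{lmi}.
\qed

\remark
If $P$ is reversible, $Z$ is self-adjoint, and \eqref{lmi} reduces to
$\inn g{(P-Q)g}\ge0$ for all $g$.  That is the eigenvalue criterion of
\cite{MG,NR} when $Q$ is also reversible, and was shown to be
sufficient for general $Q$ in \cite{HM}.  If $P$ is not reversible, the
two factors of $Z$ cannot be dropped.

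\bigskip

A reversible sampler can be improved by adding a skew-adjoint
perturbation, or ``vortex'' \cite{SGS,CH}.  Theorem~\ref{local} shows
that the counterpart for a general sampler is $(I-P)A(I-P)$, with $A$
skew-adjoint.  Counting these perturbations gives:

\begin{corollary}\label{zeros}
Every undominated sampler has more than $(n-1)(n-2)/2$ entries equal to
zero.  For each $n$, there is a $\pi$ with an undominated sampler that
has exactly $n(n-1)/2$ zero entries.
\end{corollary}

\proof
The operators $M=\alpha I+A$ on $\Lz$, with $\alpha\in\IR$ and $A$
skew-adjoint, form a vector space of dimension $(n-1)(n-2)/2+1$.  Each
gives an $n\times n$ matrix $R=(I-P)M(I-P)$, which sends constants to
zero, has range in $\Lz$, and satisfies $ZRZ=M$.  If $P$ has at most
$(n-1)(n-2)/2$ zero entries, then for some $M\ne0$ the matrix $R$
vanishes at all of them.  Changing sign if necessary, assume
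$\alpha\ge0$.  For small $s>0$, $Q=P-sR$ is in $\T$, differs from $P$,
and has $\inn k{Z(P-Q)Zk}=s\alpha\|k\|^2\ge0$.  So $P$ is strictly
dominated, by Theorem~\ref{local}.

For the second statement, take any transition matrix on
$\{1,\ldots,n\}$ with $P(x,y)>0$ exactly when $y>x$ or $y=1$.  It is
irreducible, and we let $\pi$ be its stationary distribution.  State~1
is on every closed path, so Proposition~\ref{hub} applies.
\qed

\section{Re-deriving the Reversible Case}\label{sec-rev}

The \un{graph} of a reversible $P$ joins distinct states $x$ and $y$
when $P(x,y)>0$.  The equivalence of (a) and (c) below is due to
\cite{Peskun,SGS,CH,WC}.  (Wu and Chen also show that under (c), the
only sampler that efficiency-dominates $P$ is $P$ itself.)

\begin{proposition}\label{rev}
For a reversible sampler $P$, the following are equivalent: (a)~$P$ is
undominated; (b)~$P$ is locally undominated; (c)~the graph of $P$ is a
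tree, and $P$ has at most one non-zero diagonal element; (d)~$P$ is
extreme.
\end{proposition}

\proof
Clearly (a) implies (b).  Suppose that (c) fails.  If $P(x,x)$ and
$P(y,y)$ are both positive, with $x\ne y$, form $Q$ by moving a small
flow $\delta$ from $(x,x)$ to $(x,y)$, and from $(y,y)$ to $(y,x)$.
Then $\inn g{(P-Q)g}=\delta\,(g(x)-g(y))^2$.  If instead the graph has
a cycle, form $Q$ by adding a small flow around it in one direction,
and subtracting the same flow in the other.  Then $\inn g{(P-Q)g}=0$.
In either case (b) fails, by Theorem~\ref{local}.

If (c) holds, $B(P)$ consists of two copies of the tree, joined by at
most one edge, so (d) holds.  Finally, (d) implies (a) by
Theorem~\ref{extreme}.
\qed

Neal and Rosenthal \cite[Section~6]{NR} ask whether a reversible
sampler with just one non-zero diagonal element can be
efficiency-dominated by a different \un{reversible} sampler.  We note
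that their eigenvalue criterion already rules this out.

\begin{proposition}
Let $P$ and $Q$ be reversible samplers, with $P(x,x)=0$ for all
$x\ne z$.  If $Q$ efficiency-dominates $P$, then $Q=P$.
\end{proposition}

\proof
By \cite[Theorem~9]{NR}, dominance means that the symmetric matrix
$L(x,y)=\pi(x)[P(x,y)-Q(x,y)]$ is positive semi-definite.  For $x\ne z$
we have $L(x,x)\le0$, so row $x$ and column $x$ of $L$ vanish.  Since
row $z$ sums to zero, $L(z,z)=0$ as well.
\qed

\section{Efficiency Dominance and Stratified Sampling}\label{sec-strat}

Without reversibility, conditions (a), (b), and (d) of
Proposition~\ref{rev} are all different.  We show this by asking
whether antithetic moves, which improve on independent sampling
\cite[Corollary~15]{NR}, can also improve on stratified sampling.

Let $S$ be partitioned into \un{strata} $S_1,S_2,S_3$, each of
probability $1/3$, with subscripts taken modulo~3.  Let $\pi_i$ be the
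conditional distribution on $S_i$.  Call $Q\in\T$ \un{cyclic} if it
always moves from $S_i$ to $S_{i+1}$.  The \un{stratified sampler} is
the cyclic $P$ with
$$
P(x,y)\ =\ \pi_{i+1}(y)\qquad\text{for }x\in S_i,\ y\in S_{i+1}.
$$

Let $H_i$ be the space of mean-zero functions that vanish outside
$S_i$, and let $H$ be the orthogonal sum of $H_1$, $H_2$, and $H_3$.
The orthogonal complement of $H$ in $\Lz$ consists of the mean-zero
functions that are constant on strata.  A cyclic $Q$ maps $H_{i+1}$
into $H_i$, and acts on this complement by rotating the three values.
Functions in the complement have bounded sums along its paths.  So a
cyclic sampler has $v(f,Q)=v(f_H,Q)$, where $f_H$ is the projection of
$f$ on $H$.  The stratified sampler is the only cyclic chain that
vanishes on $H$, and it has
\begin{equation}\label{vstrat}
v(f,P)\ =\ \|f_H\|^2\ \le\ v(f,\Pi).
\end{equation}
For comparison, Lemma~\ref{formulas} shows that for any sampler $Q$, if
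$g\in\Lz$ and $f=(I-Q)g$, then
\begin{equation}\label{qdef}
\|f\|^2-v(f,Q)\ =\ 2\,q(g),\qquad\text{where }\
q(g):=\|Qg\|^2-\inn g{Qg}.
\end{equation}

Call $\phi_i\in H_i$ \un{standardised} if $\pi_i(\phi_i^2)=1$.  Given
standardised $\phi_1,\phi_2,\phi_3$, we can correlate successive draws
by using the cyclic chain
\begin{equation}\label{rankone}
Q(x,y)\ =\ \pi_{i+1}(y)\,\big[1+\rho_i\,\phi_i(x)\,\phi_{i+1}(y)\big]
\qquad\text{for }x\in S_i,\ y\in S_{i+1},
\end{equation}
which is in $\T$ provided that its entries are non-negative.  It has
$Q\phi_{i+1}=\rho_i\phi_i$, and $Qg_0=0$ for every $g_0\in H$
orthogonal to all the $\phi_i$.  For such $g_0$, therefore,
\begin{equation}\label{qform}
q\Big(g_0+\sum_it_i\phi_i\Big)\ =\
\frac13\sum_i\big(\rho_i^2\,t_{i+1}^2-\rho_i\,t_i\,t_{i+1}\big).
\end{equation}
The condition that matters turns out to be
\begin{equation}\label{two}
\phi_i(x)\,\phi_j(y)\ \le\ 2\qquad
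\text{for all }i\ne j,\ x\in S_i,\ y\in S_j.
\end{equation}

\begin{proposition}\label{improve}
If there are standardised $\phi_1,\phi_2,\phi_3$ satisfying
\eqref{two}, then the stratified sampler $P$ is efficiency-dominated by
a sampler $Q$ for which $v(f,Q)=\frac13\,v(f,P)>0$ for some $f$.
\end{proposition}

\proof
Take all $\rho_i=-1/2$ in \eqref{rankone}.  By \eqref{two}, $Q\in\T$.
It has norm $1/2$ on $H$, and fixes no non-zero function in the
complement of $H$, so it is a sampler.  The right side of \eqref{qform}
is now $(t_1+t_2+t_3)^2/12$.  So $q\ge0$ on $H$, which $I-Q$ maps onto
itself, and \eqref{qdef} gives
$v(f,Q)=v(f_H,Q)\le\|f_H\|^2=v(f,P)$ for all $f$.  For
$f=\phi_1+\phi_2+\phi_3$ we have $Qf=-f/2$, and hence
$v(f,Q)=\|f\|^2/3$.
\qed

This applies whenever no state has more than $2/3$ of the probability
of its stratum.  Each stratum then has a subset with conditional
probability in $[1/3,\,2/3]$, whose centred and standardised indicator
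is at most $\sqrt2$ in absolute value.

The next lemma says that weaker correlations are of no use.  Its proof
is deferred to Section~\ref{sec-proof}.

\begin{lemma}\label{gap}
Let $Q$ be a cyclic sampler, other than the stratified sampler, that
efficiency-dominates $\Pi$.  Then: (a)~$\|Qw\|\ge\|w\|/2$ for some
non-zero $w\in H$; (b)~if some stratum has exactly two states, there
are standardised $\phi_1,\phi_2,\phi_3$ satisfying \eqref{two}.
\end{lemma}

We must also allow for competitors that are not cyclic.  If \un{any}
sampler $Q$ efficiency-dominates the stratified sampler, then
$v(3\,\bone_{S_3}-1,\,Q)=0$.  So by Lemma~\ref{formulas}, there is a
function $\ell:S\to\IR$ such that, whenever $Q(x,y)>0$,
\begin{equation}\label{level}
\ell(y)\ =\ \begin{cases}\ell(x)+1&\text{if }x\notin S_3,\\
\ell(x)-2&\text{if }x\in S_3.\end{cases}
\end{equation}

\begin{corollary}\label{isolated}
The stratified sampler $P$ is always locally undominated.
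\end{corollary}

\proof
Let $Q$ efficiency-dominate $P$, and be close enough to $P$ that
$Q(x,y)>0$ whenever $P(x,y)>0$.  Applying \eqref{level} to these
transitions shows that $\ell$ takes constant values $j$, $j+1$, $j+2$
on $S_1$, $S_2$, $S_3$.  Applying it to all transitions then shows that
$Q$ is cyclic.  Since $P$ vanishes on $H$, \eqref{vstrat} and
Lemma~\ref{gap}(a) imply that either $Q=P$, or $Q-P$ has operator norm
at least $1/2$.
\qed

Whether a more distant improvement exists can depend on the arithmetic
of $\pi$.

\begin{theorem}\label{partition}
Suppose $S_1$ and $S_2$ each have two states, with conditional
probabilities $1/5$ and $4/5$, and that no subset of $S_3$ has
conditional probability $1/5$, $2/5$, $3/5$, or $4/5$.  Then the
stratified sampler $P$ is strictly efficiency-dominated
\un{if and only if} some subset of $S_3$ has conditional probability
exactly $1/2$.
\end{theorem}

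\proof
We first check that \eqref{two} can be satisfied exactly when such a
subset exists.  The only standardised functions for the probabilities
$(1/5,\,4/5)$ are $\pm(2,\,-1/2)$.  Given the subset, let $\phi_3$ be
$1$ on it and $-1$ on the rest of $S_3$, and take $\phi_1=(2,\,-1/2)$
and $\phi_2=(-2,\,1/2)$.  Then \eqref{two} holds.  Conversely, suppose
\eqref{two} holds.  The signs chosen for $\phi_1$ and $\phi_2$ must be
opposite, so one takes the value $2$ and the other the value $-2$.
Hence $|\phi_3|\le1$.  Since $\pi_3(\phi_3^2)=1$, this forces
$\phi_3=\pm1$ on $S_3$, and since $\pi_3(\phi_3)=0$, each sign has
conditional probability $1/2$.

The ``if'' part now follows from Proposition~\ref{improve}.  For ``only
if'', let $Q$ strictly efficiency-dominate $P$, and let $\ell$ be as in
\eqref{level}.  For real $j$, put
$$
m(j)=\pi\{x\in S_3:\ell(x)=j\},\qquad
m'(j)=\pi\{x\notin S_3:\ell(x)=j\}.
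$$
Since $Q$ leaves $\pi$ invariant, \eqref{level} gives
$$
m(j)+m'(j)\ =\ m(j+2)+m'(j-1).
$$
All values of $m'$ are integer multiples of $1/15$, so the same is true
of $m(j)-m(j+2)$.  As $m$ vanishes at large arguments, it is true of
every $m(j)$.  By our assumption on $S_3$, each $m(j)$ is therefore $0$
or $1/3$.  So $\ell$ is constant on $S_3$, and by adding a constant we
may take its value there to be~$2$.

By irreducibility, each state outside $S_3$ is an interior point of a
path of $Q$ that meets $S_3$ at its two ends only.  Along this path,
$\ell$ drops from $2$ to $0$, then rises by one at each step, and
finishes at $2$.  So the states outside $S_3$ are partitioned into
$S_1'=\{\ell=0\}$ and $S_2'=\{\ell=1\}$, and $Q$ moves from $S_1'$ to
$S_2'$ to $S_3$ to $S_1'$.  By invariance, each of these sets has
probability $1/3$.  Hence $S_1'$ and $S_2'$ each contain one state of
probability $1/15$ and one of probability $4/15$.

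Thus $Q$ is cyclic for the strata $S_1',S_2',S_3$, which have the same
conditional probabilities as the original ones.  Suppose it were their
stratified sampler.  Then $v(\bone_{S_1},Q)=0$ would force
$\{S_1',S_2'\}=\{S_1,S_2\}$, by \eqref{vstrat}, so $Q$ would have the
same asymptotic variances as $P$, contrary to strictness.  Since $Q$
efficiency-dominates $\Pi$, Lemma~\ref{gap}(b) now applies to the new
strata.  The first paragraph then gives the required subset of $S_3$.
\qed

For example, with six states and $\pi_3=(1/2,\,1/2)$, stratified
sampling is strictly efficiency-dominated by
$$
Q\ =\ \begin{pmatrix}
0&0&3/5&2/5&0&0\\
0&0&1/10&9/10&0&0\\
0&0&0&0&1&0\\
0&0&0&0&3/8&5/8\\
0&1&0&0&0&0\\
2/5&3/5&0&0&0&0
\end{pmatrix},
$$
although it is locally undominated.  With $\pi_3=(0.501,\,0.499)$,
stratified sampling is undominated, although it is not extreme.

\begin{theorem}\label{hard}
It is NP-hard to decide whether a given sampler, with rational entries
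written in binary, is strictly efficiency-dominated.  This remains so
if the sampler is promised to be either undominated, or dominated by a
sampler that reduces the asymptotic variance of some function by a
factor of three.
\end{theorem}

\proof
The partition problem asks whether given positive integers
$w_1,\ldots,w_k$, with total $W$, have a subset with sum $W/2$.  It is
NP-complete \cite{Karp}.  We may assume that $W$ is not divisible
by~5.  For if it is, replace the list by $3w_1,\ldots,3w_k,1,1$, whose
total is not.  This does not change the answer, since reduction
modulo~3 shows that an equal split must separate the two ones.

Let $S_1$ and $S_2$ be as in Theorem~\ref{partition}, and let $S_3$
have $k$ states, with conditional probabilities $w_j/W$.  The
stratified sampler on these $k+4$ states can be written down in
polynomial time.  Since $5$ does not divide $W$,
Theorem~\ref{partition} applies, and this sampler is strictly dominated
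exactly when an equal split exists.  In that case
Proposition~\ref{improve} supplies the factor of three.
\qed

\remark
Comparing two \un{given} samplers is easy, since by
Lemma~\ref{formulas} one need only check whether a matrix is positive
semi-definite.  The difficulty lies in ruling out all competitors.
Unless $\mathsf{P}=\mathsf{NP}$, no test that runs in polynomial time,
whether based on traces, eigenvalues, or anything else, can identify
all the undominated samplers.

\partitle{Open Problem}
Our reduction uses periodic chains whose entries may have exponentially
large denominators.  Does the problem remain NP-hard for aperiodic
chains, or when the denominators are bounded by a polynomial in $n$?

\section{Proof of Lemma~\ref{gap}}\label{sec-proof}

Since $Q$ efficiency-dominates $\Pi$, \eqref{qdef} shows that $q\ge0$
on $\Lz$.  Let $g\in H_{i+1}$ and $u\in H_i$.  Then $Qg\in H_i$ and
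$Qu\in H_{i-1}$, and the spaces $H_{i-1}$, $H_i$, $H_{i+1}$ are
mutually orthogonal.  Hence
\begin{equation}\label{key}
0\ \le\ q(g+u)\ =\ \|Qg\|^2+\|Qu\|^2-\inn u{Qg}.
\end{equation}

Let $V_i=QH_{i+1}$, a subspace of $H_i$.  For $w=Qg\in V_i$, taking
$u=2w$ in \eqref{key} gives $4\|Qw\|^2\ge\|w\|^2$.  That is,
\begin{equation}\label{half}
\|Qw\|\ \ge\ \|w\|/2\qquad\text{for all }w\in V_i.
\end{equation}
Since $Q$ is not the stratified sampler, some $V_i$ is non-zero.  This
proves~(a).

By \eqref{half}, $Q$ maps $V_i$ injectively into $V_{i-1}$.  Going
around the cycle, we see that the three spaces $V_i$ have a common
dimension $d\ge1$.  Next, suppose $u\in H_i$ has $Qu=0$.  Applying
\eqref{key} to all real multiples of $u$ shows that $u$ is orthogonal
to $V_i$.  The kernel of $Q$ in $H_i$ has codimension
$\dim V_{i-1}=d$, so it is exactly the orthogonal complement of $V_i$
in $H_i$.

Now suppose that some stratum has two states.  Its space $H_i$ is
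one-dimensional, so $d=1$.  Let $\phi_i$ be a standardised function
spanning $V_i$, and define $\rho_i$ by $Q\phi_{i+1}=\rho_i\phi_i$.  By
\eqref{half}, and since $Q$ does not increase norms,
$1/2\le|\rho_i|\le1$.  A cyclic chain is determined by its action on
$H$, so our description of the kernel shows that $Q$ has the form
\eqref{rankone}.

Replacing one $\phi_i$ by $-\phi_i$ changes the signs of two of the
$\rho_j$, and any two can be changed in this way.  We may therefore
assume that all three have the same sign.  Suppose they are positive.
Putting $t_1=t_2=t_3=1$ in \eqref{qform} gives
$\sum_i\rho_i(\rho_i-1)\ge0$, so every $\rho_i$ equals~1.  But then $Q$
fixes $\phi_1+\phi_2+\phi_3$, contradicting irreducibility.

So every $\rho_i\le-1/2$.  Since the entries in \eqref{rankone} are
non-negative,
$$
\phi_i(x)\,\phi_{i+1}(y)\ \le\ 1/|\rho_i|\ \le\ 2
\qquad\text{for all }x\in S_i,\ y\in S_{i+1}.
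$$
Any two of the three strata are consecutive, so this is \eqref{two},
which proves~(b).
\qed

\end{document}
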